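# Selecting scale groups when the mean cannot be estimated: minimax limits under Gaussian designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the linear scale model, the groups of predictors that drive the conditional scale are usually selected under conditions that make the conditional mean consistently estimable. We show that this is unnecessary and determine what the unknown mean costs. We assume a well-conditioned Gaussian design of polynomial dimension and a small number of scale groups. For every set of mean vectors of polynomially bounded norm, we bound the minimax error of the scale coefficients from above and below. Until they reach the trivial error, both bounds equal the known-mean rate times the square of a geometric radius of the set. They evaluate this radius at dimensions $(1\mp\alpha)n$, for any small fixed $\alpha>0$.

We also obtain two thresholds for groups of fixed size $d$. With $n^a$ groups, $a>1$, of which $\rho n$ enter the mean, a fixed number of scale groups can be selected if $\rho<1/\{d+4(a-1)\}$, although the minimax error of the mean diverges polynomially. Selection is impossible above this value. For an unrestricted mean in dimension $p$, the boundary lies at $n-p\asymp\sqrt n\log n$.

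**Keywords** Heteroscedasticity · Group selection · Expectile regression · Minimax rate · Frostman measure

## 1 Introduction

Predictors in high-dimensional regression often come in groups, such as the variants of a gene or the basis functions of an additive component. The group Lasso (Yuan and Lin 2006) selects whole groups. Its error for the conditional mean is governed by the size and number of the active groups (Lounici et al. 2011).

The spread of the response can matter as much as its mean. Expectile regression (Newey and Powell 1987) reveals such heterogeneity, and Gu and Zou (2016) coupled two expectile losses to separate mean variables from scale variables. Ouhourane et al. (2024) carried this construction over to groups. Their coupled group penalized expectile regression (COGPER) is designed to recover both sets of groups. Other approaches use a penalized likelihood (Daye et al. 2012; Kolar and Sharpnack 2012; Dalalyan et al. 2013) or cross-fitted residuals (Zhou and Zou 2023).

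The guarantees for these methods concern regimes in which the mean is estimated consistently. With $s$ active groups of size $d$ among $K$, this requires $s\{d+\log(K/s)\}=o(n)$. Yet a trait may have very many mean effects and only a few scale effects. Work on dense means includes homoscedasticity tests (Li and Yao 2019), variance estimation (Cattaneo et al. 2018; Kline et al. 2020) and Huber regression (Zhou et al. 2026). It allows a dimension proportional to $n$, but does not give the limits of scale selection.

Two further results are close to our question. Wang et al. (2008) found the effect of an unknown mean on variance estimation in univariate nonparametric regression. Verzelen (2012) showed that the minimax error of a sparse mean grows exponentially in $s\log(K/s)/n$ once this ratio is large. We know of no corresponding theory for the scale in that regime.

In this paper we develop one for Gaussian designs, under conditions (C1)–(C4) below.

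1. For any set of means of polynomially bounded norm, the effective sample size for the scale is $n/R^4$. Here $R$ is the largest radius at which the set carries a measure of dimension about $n$, down to the noise level. The upper and lower bounds use the dimensions $(1-\alpha)n$ and $(1+\alpha)n$, and lose no logarithmic factor (Theorem 3).
2. For group-sparse means with $d$ fixed, $K=n^a$, $a>1$, and $s$ proportional to $n$, selection is possible up to $s\approx n/\{d+4(a-1)\}$ and not beyond (Theorem 4). For example, let $d=1$, $K=n^2$ and $s=n/10$. The minimax error is then $n^{1/9+o(1)}$ for the mean and $n^{-5/18+o(1)}$ for the scale.
3. For an unrestricted mean in dimension $p<n$, the effective sample size is $(n-p)^2/n$, even when $p/n\to1$ (Theorem 5).

The third result is attained in polynomial time. The first two use pilot estimators that are not computationally efficient in general.

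The main difficulty is the lower bound. A mean that is hard to estimate could still leave visible traces of the noise level in the data. We rule this out by splitting the leave-one-out posterior into pieces whose random projections are smooth at the scale $R$.

Several ingredients are borrowed. The duality between weighted covers and Frostman measures comes from Howroyd (1995), and Lemma 1 adapts the energy argument of Kaufman (1968). Bounding mutual information through a logarithmic Sobolev inequality follows Aras et al. (2019). Lemma 4 is a form of the approximate normality of random projections (Diaconis and Freedman 1984; Reeves 2017). Regression of squared residuals is classical, as is the role of the entrywise square of the residual projection (Rao 1970).

Section 2 treats general and group-sparse means, and Sect. 3 treats unrestricted means. Section 4 discusses limitations. The proofs are in the appendices.

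## 2 The linear scale model with a general mean

### 2.1 Overview of the model

We observe $n$ independent pairs from

$$y_i=x_i^\top\beta+(1+x_i^\top\gamma)\epsilon_i . \tag{1}$$

The $p=Kd$ predictors form $K$ groups of size $d$, and the baseline scale is normalized to one. The target is $\mathcal A_2=\{k:\gamma_k\ne0\}$. It is also the support of the COGPER parameter $e_\tau\gamma$, whenever the $\tau$-expectile $e_\tau$ of the error is nonzero. The mean vector $\beta$ lies in a nonempty Borel set $\mathcal B\subset\mathbb R^p$.

Write $\|\cdot\|$ for the Euclidean norm and $B(b,r)$ for a closed Euclidean ball. Put $\|b\|_{2,1}=\sum_k\|b_k\|$, $\|b\|_{2,\infty}=\max_k\|b_k\|$, $\|b\|_\Sigma^2=b^\top\Sigma b$ and $h=d+\log K$. For fixed $A,L\ge1$, we assume throughout:

- (C1) $x_i\sim N(0,\Sigma)$, where $\Sigma$ has eigenvalues in $[1/L,L]$ and diagonal blocks $I_d$.
- (C2) The errors are i.i.d. and independent of the design, with mean zero, variance one and $(E|\epsilon_i|^j)^{1/j}\le L\sqrt j$ for $j\ge1$.
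- (C3) $K\ge n^{1/A}$ and $p\le n^A$, and the integer $t$ satisfies $1\le t\le\sqrt K$ and $td\le n^{1/10}$.
- (C4) $\gamma$ has at most $t$ nonzero groups, and $\|\gamma\|_\Sigma\le\bar\gamma:=1/(4\sqrt{\log n})$.

Up to its constant, the bound in (C4) is the usual requirement that the scale be positive at every design point. Indeed, with $z_i=x_i^\top\gamma$,

$$P\big(\max_i|z_i|>1/2\big)\le 2/n. \tag{2}$$

Let $\mathcal E(\mathcal B)$ be the infimum of the numbers $\delta$ for which some estimator satisfies $P(\|\hat\gamma-\gamma\|\le\delta)\ge3/4$ uniformly over $\beta\in\mathcal B$ and the conditions above. Let $\mathcal S(\mathcal B)$ be the infimum of the $\delta$ for which some selector satisfies $P(\hat{\mathcal A}_2=\mathcal A_2)\ge3/4$ whenever all nonzero groups of $\gamma$ have norm at least $\delta$. Thresholding gives $\mathcal S\le2\mathcal E$.

Our procedures use neither $\Sigma$ nor the error law. Our lower bounds hold for each fixed, known $\Sigma$ and Gaussian errors. We fix $\alpha\in(0,1/2]$ and take $n$ sufficiently large. The positive constants $c,C$ depend only on $A,L,\alpha$ and may change from line to line.

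### 2.2 The Frostman radius of a set of means

For $D>0$, let $R_D(\mathcal B)$ be the supremum of the radii $r\ge1$ for which there is a probability measure $\pi$ on some set $\mathcal B\cap B(b_0,r)$ such that

$$\pi\{B(b,u)\}\le(u/r)^D\qquad\text{for all } b\in\mathbb R^p,\ u\ge1. \tag{3}$$

Condition (3) says that $\pi$ is as spread out as a $D$-dimensional ball at every resolution above the noise level. Point masses give $R_D\ge1$, and $R_D$ is nonincreasing in $D$. We write

$$\underline R=R_{(1+\alpha)n}(\mathcal B),\qquad \overline R=R_{(1-\alpha)n}(\mathcal B).$$

For $1\le s<K$, let $\mathcal B_s$ be the set of vectors with at most $s$ nonzero groups. Put $q=sd$ and $N=\binom Ks$.

**Proposition 1**

*(a) If $p\ge D$ and $r\ge1$, then $R_D\{B(0,r)\}=r$.*

*(b) If $q\le(1-\alpha)D$, then*

$$c\,(\log K)^{-1/2}N^{1/(D-q)}\le R_D(\mathcal B_s)\le C\,N^{1/(D-q)} .$$

*The lower bound also holds for $\mathcal B_s\cap B(0,2N^{1/(D-q)})$.*

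Appendix 1 contains the proof.

### 2.3 A two-step algorithm

The radius describes how well the mean can be estimated when its error exceeds the noise level. Let $n_1=\lceil(1-\alpha/2)n\rceil$.

**Proposition 2**

*(a) If $\mathcal B\subset B(0,n^A)$, a randomized estimator based on $n_1$ observations satisfies $\|\tilde\beta-\beta\|\le C\overline R$ with probability at least $1-C/n$, for every $\beta\in\mathcal B$.*

*(b) If $\mathcal B\subset B(0,n^A)$ and $\underline R\ge C$, every estimator based on $n$ observations has $P(\|\tilde\beta-\beta\|\le c\underline R)\le2e^{-n/2}$ for some $\beta\in\mathcal B$, with $\gamma=0$ and Gaussian errors.*

*(c) If $q\le(1-\alpha)n$, least squares over $\mathcal B_s$ on $n_1$ observations satisfies $\|\tilde\beta-\beta\|\le CN^{1/(n_1-q)}$ with probability at least $1-C/n$, for every $\beta\in\mathcal B_s$.*

Appendix 2 contains the proof.

Even a very inaccurate pilot is useful. Its squared prediction error is an even function of $x$, whereas the signal $2x^\top\gamma$ in the conditional variance is odd. The pilot error therefore adds noise to a linear fit, but no bias.

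**Algorithm 1** Scale selection from held-out residuals

1. From the first $n_1$ observations, compute a pilot $\tilde\beta$ with error bound $CR$, where $R\ge1$.
2. On the set $I$ of remaining observations, put $v_i=(y_i-x_i^\top\tilde\beta)^2/2$.
3. With $\lambda=CR^2\sqrt{h/n}$, compute
$$\hat\gamma\in\arg\min_b\Big\{\frac1{2|I|}\sum_{i\in I}(v_i-x_i^\top b)^2+\lambda\|b\|_{2,1}\Big\}. \tag{4}$$
4. Return the groups with $\|\hat\gamma_k\|>C\lambda\sqrt t$.

### 2.4 Theory for a general set of means

**Theorem 3** *Assume (C1)–(C4), and let $\mathcal B\subset B(0,n^A)$. Then*

$$c\min\Big\{\underline R^{\,2}\sqrt{\frac{th}n},\ \bar\gamma\Big\}\le\mathcal E(\mathcal B)\le C\min\Big\{\overline R^{\,2}\sqrt{\frac{th}n},\ \bar\gamma\Big\}$$

*and*

$$\min\Big\{c\,\underline R^{\,2}\sqrt{\frac{\log K}n},\ \bar\gamma\Big\}\le\mathcal S(\mathcal B)\le2\,\mathcal E(\mathcal B).$$

*Algorithm 1, with the pilot of Proposition 2(a), has error at most $C\overline R^{\,2}\sqrt{th/n}$ with probability at least $1-C/n$.*

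The upper bounds of all three theorems are proved in Appendix 3, and the lower bounds in Appendix 4.

When $\underline R\asymp\overline R$, the theorem gives the minimax estimation rate up to constants. It also gives the minimal signal for selection if, in addition, $t$ is bounded and $d=O(\log K)$. By Proposition 2, the factor lost to the unknown mean then has the order of the best attainable squared prediction error, noise included.

For instance, let $\mathcal B=B(0,r)$ with $1\le r\le n^A$ and $p\ge(1+\alpha)n$. The rate is $\min\{r^2\sqrt{th/n},\bar\gamma\}$, and the pilot $\tilde\beta=0$ suffices.

### 2.5 Theory for group-sparse means

The next result places no bound on the size of the mean coefficients.

**Theorem 4** *Assume (C1)–(C4) with $d$ and $t$ fixed. Suppose that $\log K/\log n\to a>1$ and $s/n\to\rho>0$, and put*

$$\rho_*=\frac1{d+4(a-1)}.$$

*(a) If $\rho<\rho_*$, then $\xi:=(a-1)\rho/(1-\rho d)<1/4$, and*

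$$\mathcal E(\mathcal B_s)=n^{2\xi-1/2+o(1)},\qquad \mathcal S(\mathcal B_s)=n^{2\xi-1/2+o(1)} .$$

*The minimax error for $\beta$, at the same confidence level, is $n^{\xi+o(1)}$.*

*(b) If $\rho>\rho_*$, the worst-case success probability of every selector tends to zero. This holds even for a single scale group of the largest admissible norm $\bar\gamma$.*

Each mean group thus costs $d+4(a-1)$ observations. Consistent estimation of the mean needs far more than $d+(a-1)\log n$ observations per group.

## 3 The linear scale model with an unrestricted mean

### 3.1 Methodology

For a large ball in $\mathbb R^p$, the radius $R_D$ drops abruptly near $D=p$. Theorem 3 therefore does not resolve the window $p/n\to1$. A fixed fraction of the sample cannot be held out in this window, so we use all observations twice. Put $m=\max(n-p,0)$.

**Algorithm 2** Scale selection from least squares residuals

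1. Compute $\hat e=My$, where $M=I-X(X^\top X)^{-1}X^\top$.
2. Put $v_i=(n/m)^2\hat e_i^2/2$ for $i=1,\dots,n$.
3. Solve (4) with $I=\{1,\dots,n\}$ and $\lambda=C(n/m)\sqrt{h/n}$.
4. Return the groups with $\|\hat\gamma_k\|>C\lambda\sqrt t$.

### 3.2 Theory for the unrestricted mean

**Theorem 5** *Under (C1)–(C4),*

$$\mathcal E(\mathbb R^p)\asymp\min\Big\{\frac{\sqrt{nth}}{m+1},\ \bar\gamma\Big\},\qquad \min\Big\{\frac{c\sqrt{n\log K}}{m+1},\ \bar\gamma\Big\}\le\mathcal S(\mathbb R^p)\le2\,\mathcal E(\mathbb R^p).$$

*If $m\ge\sqrt n$, Algorithm 2 has error at most $C\sqrt{nth}/m$ with probability at least $1-C/n$. When $t=1$ and $d\le\log K$, a scale group of norm $\bar\gamma$ can be selected with probability $3/4$ if $m\ge C\sqrt n\log n$, and cannot if $m\le c\sqrt n\log n$.*

## 4 Discussion

Under a Gaussian design, scale groups remain identifiable long after the mean has ceased to be estimable. For fixed $d$ and $t$, selection breaks down only when the best prediction error is about $\sqrt n$ times the noise variance, up to logarithmic factors. The lower bounds apply to every procedure, including COGPER with any penalty and expectile level. We have not shown that a coupled expectile loss attains the upper bounds.

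The upper bounds use the symmetry of the random design. They do not cover fixed designs, as in Ouhourane et al. (2024), or skewed predictors such as raw spline bases. The selection bounds may leave a gap when $t$ grows or $d\gg\log K$. Finally, the pilot in Theorem 4 is a best subset search, and we do not know whether a polynomial-time method reaches $\rho_*$.

## Appendix 1: Proof of Proposition 1

(a) The uniform measure satisfies (3). Conversely, applying (3) to the whole ball shows that no larger radius is possible.

(b) The set $\mathcal B_s\cap B(b_0,r)$ is covered by $N(3r)^q$ unit balls. Hence (3) gives $1\le N(3r)^qr^{-D}$, which is the upper bound.

For the lower bound, greedily choose a family $\mathcal C$ of supports of size $s$ such that $|S'\setminus S|\ge s/\log K$ for distinct members. Each choice excludes at most $2^sK^{s/\log K}=(2e)^s$ supports, so $|\mathcal C|\ge N/(2e)^s$. Put

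$$r_0=(N/56^D)^{1/(D-q)},\qquad u_0=r_0/(2\sqrt{\log K}).$$

It suffices to show that $R_D\ge u_0$, and we may assume $u_0>1$.

Let $\pi_0$ choose $S$ uniformly from $\mathcal C$, and then its $q$ coordinates independently and uniformly from $[r_0/\sqrt q,\,2r_0/\sqrt q]$. This measure lives in $B(0,2r_0)$. Cubes with different supports are at least $2u_0$ apart. A $q$-dimensional ball of radius $u$ has volume at most $(5u/\sqrt q)^q$. Thus, for $1\le u<u_0$,

$$\frac{\pi_0\{B(b,u)\}}{u^D}\le\frac{(2e)^s5^q}{N r_0^q}<(2r_0)^{-D}.$$

The function $(b,u)\mapsto\pi_0\{B(b,u)\}u^{-D}$, for $u\ge1$, is upper semicontinuous and vanishes at infinity. It has a maximizer $(b_0,r)$. Its value at $(0,2r_0)$ is $(2r_0)^{-D}$, so $r\ge u_0$. By maximality, $\pi_0$ conditioned on $B(b_0,r)$ satisfies (3). □

## Appendix 2: Proof of Proposition 2

In parts (a) and (c), $X$ and $y$ contain the first $n_1$ observations. By (2) and Chebyshev's inequality, the event $\|y-X\beta\|\le3\sqrt n$ has probability at least $1-C/n$. We work on this event.

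**Part (a).** Let $D=(1-\alpha)n$, and let $\mathcal B_0\subset\mathcal B$ be a finite $1$-net. For nonempty $V\subset\mathcal B_0$, let $b_V$ be the centre of its smallest enclosing ball. Let $r_V$ be the larger of $1$ and the radius of that ball. Consider the linear program

$$\min_{w\ge0}\ \sum_Vw_Vr_V^D\quad\text{subject to}\quad\sum_{V\ni b}w_V\ge1\quad(b\in\mathcal B_0).$$

Its dual maximizes the total mass of a measure $\nu$ on $\mathcal B_0$ subject to $\nu(V)\le r_V^D$ for all $V$. Take optimal solutions $w$ and $\nu$.

If $w_V>0$, complementary slackness gives $\nu(V)=r_V^D$. The measure $\nu$ conditioned on $V$ then satisfies (3), so $r_V\le\overline R$. Also, $\sum_{V\ni b}w_V=1$ whenever $\nu(\{b\})>0$. Therefore every ball $B$ of radius $u\ge1$ satisfies

$$\sum_{V\subset B}w_Vr_V^D=\sum_{V\subset B}w_V\nu(V)\le\nu(B)\le u^D. \tag{5}$$

Accept $V$ if $\|y-Xb_V\|\le7\sqrt{Ln}\,r_V$. Draw an accepted set with probability proportional to $w_V$, and return its centre. Return zero if the accepted weight is zero.

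Choose $\beta_0\in\mathcal B_0$ within distance $1$ of $\beta$. For each $V\ni\beta_0$, we have $\|X(\beta-b_V)\|\le4\sqrt{Ln}\,r_V$ except with probability $e^{-n/2}$, and this implies acceptance. These sets have total weight at least one. By Markov's inequality, the accepted weight is at least $1/2$ except with probability $2e^{-n/2}$.

Now let $w_V>0$ and $u\le\|b_V-\beta\|<2u$, where $u\ge\overline R$. Then $V\subset B(\beta,3u)$. Acceptance implies $\|X(\beta-b_V)\|\le10\sqrt{Ln}\,r_V$, which has probability at most $(Cr_V/u)^{n_1}$ by the bound on the Gaussian density. By (5), the expected accepted weight of such sets is at most

$$C^nu^{-n_1}\overline R^{\,n_1-D}(3u)^D\le(3C)^n(\overline R/u)^{\alpha n/2}.$$

Sum over $u=2^jC_1\overline R$, $j\ge0$. For a large constant $C_1$, the sum is at most $e^{-n}$. This proves (a).

**Part (c).** The least squares estimator satisfies $\|X(\tilde\beta-\beta)\|\le6\sqrt n$. For each support of size $s$, fix a subspace of dimension $q+1$ containing $\beta$ and all vectors with that support. One of these $N$ subspaces contains $\tilde\beta-\beta$.

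Put $m_1=n_1-q$. The least singular value of an $n_1\times(q+1)$ standard Gaussian matrix is below $um_1/(e\sqrt{n_1})$ with probability at most $u^{m_1}$ (Halko et al. 2011, Proposition A.3). Take $u=N^{-1/m_1}/2$ and use a union bound. Since $m_1\ge\alpha n/2$, the claim follows.

**Part (b).** Let $\sigma(z)$ be $1+z$ clipped to $[1/2,3/2]$. The *clipped model* is (1) with Gaussian errors and scale $\sigma(z_i)$. By (2), it differs from (1) by at most $2/n$ in total variation. The two models coincide when $\gamma=0$.

**Lemma 1** *There is a constant $\theta\in(0,1/2)$ with the following property. Let $r\ge1/\theta$ and $D=(1+\alpha)n$. Let $\pi$ be a probability measure on $B(b_0,2r)$ with $\pi\{B(b,u)\}\le(2u/r)^D$ for all $b$ and $u\ge1$. Fix $\gamma$ and draw $\beta$ from $\pi$. The posterior $\mu$ given $n'\in\{n-1,n\}$ observations from the clipped model satisfies*

$$E\sup_b\mu\{B(b,\theta r)\}\le2e^{-n/2}.$$

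*Proof* Let $\varphi_\sigma$ denote the $N(0,\sigma^2)$ density. Let $\ell(b)=\prod_i\varphi_{\sigma(z_i)}(y_i-x_i^\top b)$. Then $Z=\int\ell\,d\pi$ is the density of $y$ given $X$.

Except with probability $2e^{-n}$, the vector $y$ lies in a ball of radius $Cr\sqrt n$ about $Xb_0$. That ball has volume at most $(C_1r)^{n'}$. Hence

$$P\{Z\le e^{-n}(C_1r)^{-n'}\}\le3e^{-n}.$$

Given $\beta$, each factor of $\ell(b)$ has expectation

$$E\varphi_{\sqrt2\sigma(z_i)}\{x_i^\top(\beta-b)\}\le3E\varphi_{3/\sqrt2}\{x_i^\top(\beta-b)\}\le\frac C{\max(1,\|\beta-b\|)}.$$

Split $B(\beta,2\theta r)$ into shells with outer radii $u=2^{1-j}\theta r\ge1$, the innermost being a ball. This gives

$$E\int_{B(\beta,2\theta r)}\ell\,d\pi\le\sum_u(C/u)^{n'}(2u/r)^D\le C_2^n\,r^{-n'}(2\theta)^{\alpha n}.$$

For small $\theta$, it follows that $E\mu\{B(\beta,2\theta r)\}\le4e^{-n}$. Finally, $\beta$ has law $\mu$ given the data, and

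$$\sup_b\mu\{B(b,\theta r)\}^2\le\int\mu\{B(b,2\theta r)\}\,d\mu(b).$$

Jensen's inequality completes the proof. □

Part (b) follows by applying Lemma 1 to a measure satisfying (3) with $r\ge\underline R/2$. □

## Appendix 3: Proof of the upper bounds in Theorems 3, 4 and 5

We use four standard inequalities, with $j\ge2$.

- **Gordon (1988).** Let $G$ be standard Gaussian with $k$ rows, and let $T$ be a set of unit vectors with Gaussian width $w(T)$. Then $\inf_{b\in T}\|Gb\|\ge\sqrt{k-1}-w(T)-u$ except with probability $e^{-u^2/2}$.
- **Rosenthal's inequality** (Pinelis 1994). For $k$ centred i.i.d. variables, $\|\sum_iW_i\|_{L^j}\le C\{\sqrt{jk}\,\|W_1\|_{L^2}+jk^{1/j}\|W_1\|_{L^j}\}$.
- **The Hanson–Wright inequality** (Rudelson and Vershynin 2013). For variables as in (C2), $|\epsilon^\top B\epsilon-\operatorname{tr}B|\le C(\sqrt j\|B\|_F+j\|B\|_{op})$ except with probability $2e^{-j}$.
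- **Tropp (2012).** For symmetric $n\times n$ matrices $B_i$ and independent uniform signs $\zeta_i$, $\|\sum_i\zeta_iB_i\|_{op}^2\le2j\|\sum_iB_i^2\|_{op}$ except with probability $2ne^{-j}$.

Let $\mathcal U$ be the union over groups of $1/2$-nets of their unit spheres. We can take $|\mathcal U|\le K5^d\le e^{2h}$, and then $\|b\|_{2,\infty}\le2\max_{u\in\mathcal U}|u^\top b|$. Set $j=(2+2A)h$. By (C3), $\log n\le Ah$ and $h\le Cn^{1/10}$. A failure probability of $Cne^{-j}$ for each $u\in\mathcal U$ therefore sums to at most $C/n$.

**Lemma 2** *Let $|I|\ge cn$. Outside an event of probability $C/n$, the inequality*

$$\big\||I|^{-1}X_I^\top(v-X_I\gamma)\big\|_{2,\infty}\le\lambda/2 \tag{6}$$

*implies that every solution of (4) satisfies $\|\hat\gamma-\gamma\|\le C\lambda\sqrt t$.*

*Proof* Put $\Delta=\hat\gamma-\gamma$. Comparing the objective at $\hat\gamma$ and $\gamma$ gives

$$\|X_I\Delta\|^2/|I|\le3\lambda\|\Delta_{\mathcal A_2}\|_{2,1}-\lambda\|\Delta_{\mathcal A_2^c}\|_{2,1}.$$

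Thus $\|\Delta\|_{2,1}\le4\sqrt t\|\Delta\|$. The unit vectors in the image of this cone under $\Sigma^{1/2}$ have Gaussian width at most $C\sqrt{th}=o(\sqrt n)$. Gordon's inequality yields $c\|\Delta\|^2\le3\lambda\sqrt t\|\Delta\|$. □

**Theorems 3 and 4.** Condition on a pilot with $\|\tilde\beta-\beta\|\le CR$. For $i\in I$,

$$E(v_i\mid x_i)-z_i=\tfrac12\big[\{x_i^\top(\beta-\tilde\beta)\}^2+1+z_i^2\big]$$

is even in $x_i$. Hence $W_i=(x_i^\top u)(v_i-z_i)$ is centred for each $u\in\mathcal U$. Hölder's inequality gives $\|W_i\|_{L^2}\le CR^2$ and $\|W_i\|_{L^j}\le CR^2j^{5/2}$.

Since $j\ge\log n$ and $j^6\le Cn$, Rosenthal's and Markov's inequalities give $|\sum_{i\in I}W_i|\le CR^2\sqrt{nh}$ except with probability $e^{-j}$. Thus (6) holds, and

$$\|\hat\gamma-\gamma\|\le CR^2\sqrt{th/n}.$$

For Theorem 3, use Proposition 2(a), and note that $\hat\gamma=0$ has error at most $\sqrt L\bar\gamma$. For Theorem 4(a), use Proposition 2(c) and

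$$\log N=\{(a-1)\rho+o(1)\}\,n\log n. \tag{7}$$

The exponent of $N^{1/(n_1-q)}$ tends to $\xi$ as $\alpha\downarrow0$. □

**Theorem 5.** If $m<\sqrt n$, the zero estimator suffices. Let $m\ge\sqrt n$.

The matrix $M$ is a uniformly random projection of rank $m$. For each unit vector $b$, $b^\top Mb$ has the $\mathrm{Beta}(m/2,p/2)$ law. Chi-square tail bounds and polarization give the first inequality below, and Gaussian tail bounds give the others. With probability at least $1-C/n$, for all $g=Xu$ with $u\in\mathcal U$,

$$\max_{i,l}\Big|M_{il}-\frac mn1_{i=l}\Big|\le\frac{C\sqrt{mh}}n,\qquad\|z\|_\infty\le\frac12,\qquad\|g\|_\infty\le C\sqrt h,\qquad\|g\|\le2\sqrt n. \tag{8}$$

Let $H=(M_{il}^2)$, and let $H^\circ$ be its off-diagonal part. On (8), the row sums of $H$ are $M_{ii}\le2m/n$, and $\|H^\circ\|_F\le Cmh/n$. With squares taken coordinatewise,

$$E(g^\top\hat e^2\mid X)=g^\top H(1+z^2)+2g^\top H^\circ z+2\sum_iM_{ii}^2g_iz_i. \tag{9}$$

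Multiply the rows of $X$ by independent uniform signs $\zeta_i$. This preserves the law of $X$, the event (8) and the matrix $H$, while $g_i$ and $z_i$ are multiplied by $\zeta_i$. Hoeffding's inequality and the Hanson–Wright inequality, applied to the signs, give

$$|g^\top H(1+z^2)|\le Cm\sqrt{h/n},\qquad|g^\top H^\circ z|\le Cmh^{5/2}/n,\qquad|g^\top H^\circ g|\le Cmh^3/n,$$

except with probability $Ce^{-j}$. By (8), replacing $M_{ii}^2$ with $(m/n)^2$ in (9) costs at most $Cm\sqrt{h/n}$. Since $h^2\le\sqrt n$, we obtain

$$|E(g^\top\hat e^2\mid X)-2(m/n)^2g^\top z|\le Cm\sqrt{h/n}. \tag{10}$$

Put $B=M\operatorname{diag}(g)M$. As $h^3\le m$, we have $\|B\|_F^2=g^\top Hg\le Cm^2/n$. After the sign changes, $B$ is orthogonally similar to $\sum_i\zeta_ig_iM_iM_i^\top$, where $M_i$ is the $i$th column of $M$. The squares of these summands add up to at most $\|g\|_\infty^2(\max_iM_{ii})M$. Tropp's inequality gives $\|B\|_{op}\le Ch\sqrt{m/n}$, except with probability $2ne^{-j}$.

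Given $X$, the variable $g^\top\hat e^2$ is the quadratic form of $B$ in the vector $((1+z_i)\epsilon_i)_i$. By the Hanson–Wright inequality, it deviates from its mean by at most

$$C\big(m\sqrt{h/n}+h^2\sqrt{m/n}\big)\le Cm\sqrt{h/n},$$

except with probability $2e^{-j}$. Combine this with (10) and multiply by $n/(2m^2)$. This proves (6) for Algorithm 2, and Lemma 2 applies. □

## Appendix 4: Proof of the lower bounds in Theorems 3, 4 and 5

We need two more lemmas. The first reduces the problem to the information that the data carry about one squared error. The second bounds that information when the mean has a well-spread distribution.

Draw $\beta$ from a prior and use the clipped model. For fixed $\gamma\neq0$, put

$$\omega=\beta^\top\Sigma\gamma,\qquad J(\gamma)=E\big[\{E(\epsilon_1^2-1\mid X,y,\omega)\}^2\big].$$

**Lemma 3** *Suppose that $J(\gamma)\le\bar J$ for every nonzero $\gamma$ that satisfies (C4) and is a multiple of a vector in $\{0,\pm1\}^p$. Let $0<\delta\le\bar\gamma$.*

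*(a) There is a prior on vectors $\gamma$ with one nonzero group, of norm $\delta$, under which every selector succeeds with probability at most $(2n\delta^2\bar J+\log2)/\log K$.*

*(b) There is a prior on vectors satisfying (C4) under which every estimator has*

$$P\{\|\hat\gamma-\gamma\|<\delta/(4\sqrt L)\}\le C(n\delta^2\bar J+1)/(th).$$

*Proof* Let $\|\gamma\|_\Sigma=\delta$, and let $P_\gamma$ be the law of $(X,y)$. Let $Q$ be the law obtained by replacing $\sigma(z_i)$ with $\sigma(z_i')$, where the $z_i'\sim N(0,\delta^2)$ are independent of everything else. The law $Q$ depends on $\gamma$ only through $\delta$.

Write $x_i=x_i^\perp+z_i\Sigma\gamma/\delta^2$, so that $x_i^\perp$ is independent of $z_i$. Put $\tilde y_i=y_i-z_i\omega/\delta^2$. Under $Q$, the vector $z$ is independent of $(X^\perp,\tilde y,\omega)$, and each has the same law as under $P_\gamma$. Revealing $\omega$ can only increase the divergence, so

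$$\mathrm{KL}(P_\gamma\|Q)\le I(z;X^\perp,\tilde y,\omega)=E\int\operatorname{Ent}_z(F)\,d\tilde y .$$

Here $F$ is the density of $\tilde y$ given $(z,X^\perp,\omega)$, and $\operatorname{Ent}_z(F)=E_z(F\log F)-E_zF\log E_zF$.

The Gaussian logarithmic Sobolev inequality (Gross 1975) states that $\operatorname{Ent}_z(F)\le(\delta^2/2)E_z(\|\nabla_zF\|^2/F)$. Almost everywhere,

$$\partial_{z_i}\log F=\frac{\sigma'(z_i)}{\sigma(z_i)}E(\epsilon_i^2-1\mid X,y,\omega),\qquad|\sigma'/\sigma|\le2.$$

By exchangeability, $\mathrm{KL}(P_\gamma\|Q)\le2n\delta^2J(\gamma)$.

For (a), apply Fano's inequality to the $K$ vectors having $\delta$ in the first coordinate of one group and zero elsewhere.

For (b), consider vectors with $t$ groups filled with signs and all other groups zero. The Varshamov–Gilbert bound gives at least $e^{cth}$ such vectors with pairwise cosines at most $3/4$. To obtain them, vary the supports if $d\le\log K$, and vary the signs on a fixed support otherwise. After rescaling to $\Sigma$-norm $\delta$, they are $\delta/(2\sqrt L)$-separated. Fano's inequality applies again. □

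**Lemma 4** *Let $1\le\varrho\le n^{A+1}$. Let $\mu$ be a finitely supported probability measure on a Euclidean ball $B(0,\varrho)$, with*

$$\mu\{B(b,u\varrho)\}\le u^{\sqrt n}\qquad\text{for all } b\text{ and }u\in[1/2,1]. \tag{11}$$

*Let $b\sim\mu$, $x\sim N(0,I)$ and $\epsilon\sim N(0,1)$ be independent. Put $y=x^\top b+\sigma\epsilon$, where $\sigma\in[1/2,3/2]$. Then*

$$E\big[\{E(\epsilon^2-1\mid x,y)\}^2\big]\le C(\varrho^{-4}+n^{-2}).$$

*Proof* Put $\vartheta=n^{-1/5}$. For a unit vector $e$, the cap $\{b\in B(0,\varrho):b^\top e\ge\vartheta\varrho\}$ lies in a ball of radius $\varrho\sqrt{1-\vartheta^2}$. By (11), it has mass at most $\exp(-n^{1/10}/2)$. The same bound holds for $\{\|b\|^2\le(1-\vartheta)\varrho^2\}$.

Divide $b$ and $y$ by $(\varrho^2+\sigma^2)^{1/2}$. The noise level becomes $\eta$, with $cn^{-A-1}\le\eta\le3/(2\varrho)$. Write $\varphi=\varphi_1$ and

$$f(y)=\int\varphi_\eta(y-x^\top b)\,d\mu(b).$$

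This is the density of $y$ given $x$, and $E(\epsilon^2-1\mid x,y)=\eta^2f''(y)/f(y)$.

Take a fixed number of independent draws $b_l$. Given these, the variables $x^\top b_l+\eta\epsilon_l$, with independent $\epsilon_l$, have a covariance matrix that we write as $I+T$. By the first paragraph, all entries of $T$ are at most $\vartheta$ in absolute value, except with probability $C\exp(-n^{1/10}/2)$.

Fix $|y|\le y_0:=3\sqrt{\log n}$. All integrands below are bounded by a fixed power of $n$. The exceptional draws therefore contribute less than any negative power of $n$.

*The numerator.* The expectation $E_xf''(y)^2$ is the average, over two draws, of the derivative $\partial_1^2\partial_2^2$ of the $N(0,I+T)$ density at $(y,y)$. Since $\vartheta y_0^2\to0$, it is at most $C(1+y^4)\varphi(y)^2$. Hence

$$E_x\int_{-y_0}^{y_0}\frac{f''(y)^2}{\varphi(y)}\,dy\le C. \tag{12}$$

*The denominator.* Take 50 draws. Let $\Psi(T)$ be the ratio of the $N(0,I+T)$ and $N(0,I)$ densities at $(y,\dots,y)$. For $S\subset\{1,\dots,50\}$, let $T_S$ be $T$ with the rows and columns outside $S$ set to zero. Then

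$$E_x\prod_{l=1}^{50}\Big\{\frac{\varphi_\eta(y-x^\top b_l)}{\varphi(y)}-1\Big\}=\sum_S(-1)^{|S|}\Psi(T_S).$$

Expand $\Psi$ about zero to degree 24 in the entries of $T$. Each monomial involves at most 48 indices, so it cancels in the alternating sum. The derivatives of order 25 are $O\{(1+y^2)^{25}\}$ when the entries are at most $\vartheta$ in absolute value. Consequently,

$$E_x\{f(y)/\varphi(y)-1\}^{50}\le C(\vartheta\log n)^{25}\le Cn^{-4}. \tag{13}$$

*Conclusion.* Let $\mathcal G=\{|y|\le y_0,\ f(y)\ge\varphi(y)/2\}$. Given $b$, the variable $y$ is centred normal with variance at most one. Together with (13), this gives

$$P(\mathcal G^c)\le2n^{-9/2}+\int_{-y_0}^{y_0}\varphi(y)P_x\{f(y)<\varphi(y)/2\}\,dy\le Cn^{-4}.$$

By the Cauchy–Schwarz and Jensen inequalities, $\mathcal G^c$ contributes at most $Cn^{-2}$ to the expectation in the lemma. By (12), $\mathcal G$ contributes at most $C\eta^4\le C\varrho^{-4}$. □

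**Theorem 3.** Take a measure satisfying (3) with $D=(1+\alpha)n$ and $r\ge\underline R/2$. Applying (3) to $B(0,n^A)$ shows that $r\le n^A$.

*Step 1: rounding.* Replace $\beta$ by the vector $\beta^\circ$ for which $\Sigma\beta^\circ$ is the coordinatewise rounding of $\Sigma\beta$ to $n^{-A-2}\mathbb Z^p$. Then $\|\beta^\circ-\beta\|\le n^{-2}$. The law of the data in the clipped model changes by at most $1/n$ in total variation.

The rounded prior is finitely supported and satisfies the support and mass conditions of Lemma 1. For each $\gamma$ in Lemma 3, the variable $\omega$ now takes at most $n^C$ values. We show that, under this prior,

$$J(\gamma)\le C(r^{-4}+n^{-2}). \tag{14}$$

Put $\varrho_0=\theta r/\sqrt L$. If $\varrho_0<1$, then (14) follows from $J\le2$. Assume $\varrho_0\ge1$. In Steps 2–4, balls and radii refer to $\|\cdot\|_\Sigma$.

*Step 2: the posterior has no heavy ball.* Let $\mu$ be the posterior given $\omega$ and observations $2,\dots,n$. Conditioning on a variable with $n^C$ values multiplies the expected largest mass of a ball by at most $n^C$. By Lemma 1 and Markov's inequality, except with probability $e^{-n/5}$, every ball of radius $\varrho_0$ has $\mu$-mass at most $e^{-n/4}$.

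*Step 3: splitting the posterior.* On that event, partition the support as follows. Let $W$ be the part not yet assigned. While $\mu(W)\ge n^{-4}$, remove a subset $V\subset W$ that maximizes

$$\frac{\mu(V)}{\max\{\operatorname{rad}(V),\,\varrho_0/2\}^{\sqrt n}},$$

where $\operatorname{rad}(V)$ is the radius of its smallest enclosing ball. Break ties by a fixed rule.

At $V=W$, the ratio is at least $n^{-4}(2\sqrt Lr)^{-\sqrt n}$. If $\operatorname{rad}(V)\le\varrho_0$, it is at most $e^{-n/4}(\varrho_0/2)^{-\sqrt n}$. The latter is smaller, because $r/\varrho_0$ is a constant.

Every chosen cell therefore has radius $\varrho\in(\varrho_0,2\sqrt Lr]$. By maximality, $\mu$ conditioned on the cell and translated by its centre $b_V$ satisfies (11).

*Step 4: the remaining observation.* Reveal the cell that contains $\beta$. By Jensen's inequality, this can only increase $J(\gamma)$. Condition on the cell, on $\omega$, on $z_1$ and on observations $2,\dots,n$.

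The centre $b_V$ lies in the convex hull of $V$, and $\omega$ is constant on $V$. Hence $\beta-b_V$ lies in the subspace $\{b:b^\top\Sigma\gamma=0\}$. On this subspace, with the $\Sigma$ inner product, $b\mapsto x_1^\top b$ is a standard Gaussian functional independent of $z_1$. Lemma 4 thus applies to

$$y_1-x_1^\top b_V=x_1^\top(\beta-b_V)+\sigma(z_1)\epsilon_1 .$$

The event that Step 2 fails or that $\beta$ lies in no cell has probability at most $2n^{-4}$. It is independent of $\epsilon_1$, so it contributes at most $4n^{-4}$. This proves (14).

Now apply Lemma 3(b) with $\delta=\min\{cr^2\sqrt{th/n},\bar\gamma\}$, and Lemma 3(a) with $\delta=\min\{cr^2\sqrt{\log K/n},\bar\gamma\}$. For small $c$, both success probabilities are at most $1/2$. Undoing the rounding and clipping adds at most $3/n$. □

**Theorem 4.** First let $\rho d<1$, and take $\alpha<1-\rho d$. By Proposition 1(b) and (7), after enlarging $A$ if necessary, the set $\mathcal B_s\cap B(0,n^A)$ has

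$$\underline R\ge n^{(a-1)\rho/(1+\alpha-\rho d)-o(1)} .$$

For (a), apply Theorem 3 and Proposition 2(b), and let $\alpha\downarrow0$.

For (b), reducing $s$ only makes the problem easier, so we may assume $\rho_*<\rho<1/d$. For small $\alpha$, the exponent above exceeds $1/4$. Then (14) gives $n\bar\gamma^2\bar J\to0$. By Lemma 3(a) with $\delta=\bar\gamma$, the success probability tends to zero. □

**Theorem 5.** Use the prior $\beta\sim N(0,\kappa^2\Sigma^{-1})$. In the notation of Lemma 3,

$$\tilde y=Gb+\Lambda\epsilon,\qquad\Lambda=\operatorname{diag}\{\sigma(z_i)\}.$$

Here $G$ is an $n\times(p-1)$ standard Gaussian matrix determined by $X$, and $b\sim N(0,\kappa^2I)$ is independent of $(X,\omega)$.

Given $(X,\omega)$, the posterior mean of $\epsilon$ is centred Gaussian with covariance

$$\Pi=\Lambda(\Lambda^2+\kappa^2GG^\top)^{-1}\Lambda .$$

The posterior variance of $\epsilon_1$ is $1-\Pi_{11}$. Hence $J(\gamma)=2E\Pi_{11}^2$. Moreover,

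$$\Pi_{11}\le\tfrac94\big[(I/4+\kappa^2GG^\top)^{-1}\big]_{11}\ \downarrow\ 9M'_{11}\qquad(\kappa\to\infty),$$

where $M'$ is a uniformly random projection of rank at most $m+1$. The law of this upper bound does not depend on $\gamma$, and $E(M'_{11})^2\le3(m+1)^2/n^2$.

For large $\kappa$, we may therefore take $\bar J=C(m+1)^2/n^2$ in Lemma 3. This gives both lower bounds. Taking $\delta=\bar\gamma$ in Lemma 3(a) gives the impossibility for $m\le c\sqrt n\log n$. □
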